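# THE PRICE OF ADDITIVE WEIGHTS IN MIN–MAX CLASSIFIERS: ALTERNATION, PRECISION AND MONOTONE CIRCUITS

Claude

*Autonomous unpublished manuscript*

**Abstract**—A monotone min–max classifier without weights is a monotone Boolean circuit applied to thresholded features. This paper determines how much of that correspondence survives when additive weights are allowed. Consider a network of size $s$ on binary inputs whose weights have resolution $G$ and which alternates $L$ times between maximization and minimization. Classical threshold decomposition removes the weights at size $O(sG)$. We give a second method, of size $s^{L+O(1)}$, which works for arbitrary real weights.

We then prove that nothing is much better than these two methods. For every $\varepsilon>0$, and for $G$ up to exponential in a power of $s$, an explicit classifier needs size $s^{-2}\min\{G,s^{L/4}\}^{1-\varepsilon}$ once its weights are removed. Threshold decomposition therefore has the optimal exponent, and giving up any fixed fraction of the bits of precision can force an exponential increase in size. Deep min–max classifiers can also be exponentially smaller than all networks of positive perceptrons. The same classifier gives an explicit exponential separation between monotone real circuits and monotone Boolean circuits.

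Pattern classification  Mathematical morphology  Threshold decomposition  Min-max-plus networks  Monotone circuits

## 1. INTRODUCTION

Yang and Maragos [1] introduced min–max classifiers as lattice-theoretic counterparts of Boolean functions. Their theory rests on the fact that thresholding turns MIN and MAX into AND and OR. A monotone min–max classifier is thus a Boolean function together with a threshold, and Boolean learning methods carry over to it. The same principle underlies flat morphological filters and stack filters [2, 3]. At the end of their paper, Yang and Maragos describe a classifier with trainable *additive weights*. Deep networks of such weighted minima and maxima are now studied as morphological, or min-max-plus, neural networks [4, 5].

Is such a network still a Boolean circuit in disguise? Weights can be removed by threshold decomposition [6], which uses one Boolean copy of the network for each gray level. The cost is exponential in the number of bits of the weights. For perceptrons a cost of this kind can be avoided. Goldmann, Håstad and Razborov [7] replaced large weights by small ones at polynomial cost, and Beimel and Weinreb [8] showed that every perceptron with positive weights has a monotone Boolean circuit of polynomial size.

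In this paper we answer the question for min–max networks. The answer depends on the size $s$, the resolution $G$ of the weights, and the number $L$ of alternating phases of maximization and minimization. Up to factors polynomial in $s$, and for $G$ up to $2^{s^{\gamma}}$ with $\gamma=\gamma(\varepsilon)>0$, the worst-case cost of removing the weights lies between

$$\min\{G,\ s^{L/4}\}^{1-\varepsilon}\qquad\text{and}\qquad\min\{G,\ s^{L}\}.$$

The upper bound $s^{L+O(1)}$ is Theorem 1. Its case $L=1$ already extends the theorem of Beimel and Weinreb from weighted sums to shortest paths. The lower bound is proved in Theorems 2 and 3.

There is an obstacle to proving such a lower bound. A weighted min–max network is a *monotone real circuit* in the sense of Pudlák [9], that is, a circuit of arbitrary nondecreasing real gates with two inputs. The standard lower bound methods for monotone Boolean circuits also apply to monotone real circuits [9–11], so they cannot distinguish the two models. Rosenbloom [12] separated the models by counting. De Rezende *et al.* [13] gave an explicit separation for formulas and left the case of circuits open. Theorem 2 supplies an explicit function, and its real circuit uses only MIN, MAX and the addition of constants.

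Our proof borrows the pointer, or index, construction of Raz and McKenzie [14] and Garg *et al.* [11]. We analyze it with spread families, following Lovett *et al.* [15] and Rossman [16]. The idea that equality of long strings distinguishes large weights from small ones appears in [13]. The new step is an exchange argument, Lemma 6, which turns an equality of two long numbers into a strict inequality without changing the output of a Boolean gate. We show that this step can be repeated indefinitely.

Section 2 defines the networks and relates them to other classifiers. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 gives applications to circuits, quantization and learning.

## 2. MIN–MAX NETWORKS

### 2.1. *Definitions*

A *min–max network* is a directed acyclic graph with one output node. Each leaf carries an input variable or the constant 0. Each other node $g$ is a *gate*, which computes

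$$g=\bigvee_{e=(g,h)}(h+c_e)\qquad\text{or}\qquad g=\bigwedge_{e=(g,h)}(h+c_e).$$

Here $\vee$ and $\wedge$ denote MAX and MIN, $e$ ranges over the wires from $g$ to its children, and the weights $c_e$ are real. The *size* $s$ is the number of nodes plus the number of wires.

If the output is $F$, the associated *classifier* is $f=P(F\ge\theta)$, where $P(\cdot)$ is 1 if its argument is true and 0 otherwise. We study $f$ on binary inputs. A lower bound for binary inputs also holds for features in $[0,1]$.

The network has *resolution* $G$, a positive integer, if all weights are multiples of $1/G$ and the weights along every directed path have their sum in $[-1,1]$.

A gate is *branching* if at least two of its wires lead to gates. List the branching gates along a directed path, and count the maximal runs of gates of the same type. The largest count over all paths is the *alternation depth* $L$. Thus masking a signal with input variables, as in a conditional dilation or erosion, does not count as an alternation. The ordinary depth is at least $L$ and may be much larger.

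A network is *flat* if all its weights are 0. We write $\operatorname{flat}(f)$ for the least size of a flat classifier that agrees with $f$ on binary inputs.

No variables are complemented in this paper. If complements were allowed, flat classifiers would be general Boolean circuits, which can carry out the additions in binary.

### 2.2. *Threshold decomposition and relations to Boolean functions*

For a MAX gate we have

$$P(g\ge t)=\bigvee_{e=(g,h)}P(h\ge t-c_e),\tag{1}$$

and the same holds with $\wedge$ for a MIN gate. Hence $\operatorname{flat}(f)$ is the monotone Boolean circuit size of $f$, up to a constant factor. In particular, a flat classifier of size $s$ gives a circuit of two-input AND and OR gates with at most $s$ nodes.

**Proposition 1** (threshold decomposition, cf. [6]). If $f$ has size $s$ and resolution $G$, then $\operatorname{flat}(f)=O(sG)$.

*Proof.* On binary inputs, each node takes values among the $3G+1$ multiples of $1/G$ in $[-1,2]$. Apply (1) at each of these levels. □

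For a path $\omega$ from the output to a leaf, let $c(\omega)$ be its total weight and $\ell(\omega)$ the value of its leaf. Repeated use of (1) proves the following lemma, which remains true if leaves may take the values $\pm\infty$.

**Lemma 1.** Once the graph and the gate types are fixed, the output of the classifier is determined by the bits $P(c(\omega)+\ell(\omega)\ge\theta)$.

The usual argument for bounding perceptron weights [17] now applies.

**Lemma 2.** Every classifier of size $s$ is equivalent on binary inputs to one with the same graph and gate types, with integer weights and threshold, in which an input bit 1 is presented as a positive integer $\Gamma$. All these integers have magnitude $2^{O(s\log s)}$.

*Proof.* Treat the new weights $c'$, the new threshold $\theta'$ and $\Gamma$ as unknowns. Require $\Gamma\ge1$. For each path $\omega$ and each $t\in\{0,1\}$, require $c'(\omega)+t\Gamma-\theta'$ to be at least 0 if $c(\omega)+t\ge\theta$, and at most $-1$ otherwise.

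A large multiple of $(c,\theta,1)$ satisfies this system. There are at most $s+2$ unknowns, and all coefficients lie in $\{0,\pm1\}$. By Cramer's rule there is a rational solution whose numerators and common denominator have magnitude at most $(s+2)!$. Clearing the denominator preserves the inequalities. Now apply Lemma 1. □

### 2.3. *Relations to other classifiers*

The monotone two-layer classifiers of [1] have $L\le1$. So does a perceptron with nonnegative weights $c_i$. Scale its weights to have sum at most 1, put $h_0=0$, and let

$$h_i=h_{i-1}\vee\big((h_{i-1}+c_i)\wedge\xi_i\big).\tag{2}$$

Then $h_d=\sum_i c_i\xi_i$ for $\xi\in\{0,1\}^d$, and no MIN gate is branching.

More generally, fix a directed graph with positive real edge lengths $c_{uv}$ of total less than 1. Let the input bits select a subgraph. Start with $h_0=1$ at a source and $h_0=0$ elsewhere, and iterate

$$h_{t+1}(v)=h_t(v)\vee\bigvee_u\big((h_t(u)-c_{uv})\wedge\xi_{uv}\big).\tag{3}$$

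After as many rounds as there are vertices, a reachable vertex holds one minus its distance from the source, and every other vertex holds 0. Again $L\le1$.

## 3. REMOVING THE WEIGHTS WHEN ALTERNATION IS LIMITED

### 3.1. *Background*

Let one player hold a positive instance $\xi\in f^{-1}(1)$ and another a negative instance $\eta\in f^{-1}(0)$. A *rectangle* is a set of pairs $(\xi,\eta)$ specified by conditions that each involve only one of the two instances. A Boolean function *separates* a rectangle if it is 1 on $\xi$ and 0 on $\eta$ for every pair in it. A *protocol* splits a rectangle into smaller ones by letting the players announce bits about their own instances.

We use the following form of a standard correspondence [18, 19].

**Proposition 2.** Let $f$ be nonconstant. Suppose we have an ordered list of rectangles, called *states*, beginning with $f^{-1}(1)\times f^{-1}(0)$. Suppose each state has a protocol that splits it into parts, each of which is empty, separated by a variable, or contained in a later state. If there are $K$ parts in all, then $\operatorname{flat}(f)=O(K)$.

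*Proof.* Work backwards through the list and up each protocol, ignoring empty parts. If a rectangle is split according to $\xi$, the OR of the separators of its two parts separates it. If it is split according to $\eta$, the AND does. The separator of the first state is $f$. □

The players have no memory beyond their state. Each transition must therefore be valid for *every* pair in that state.

### 3.2. *Plans and cycles*

Take a network with integer weights as in Lemma 2, whose output is a gate. Number its nodes within $\{1,\dots,s\}$ so that the numbers increase along wires. Let $a_g$ and $b_g$ be the values of node $g$ on $\xi$ and $\eta$. For a wire $e=(g,h)$ define

$$\alpha_e=a_h+c_e-a_g,\qquad \beta_e=b_g-b_h-c_e .$$

Then

$$(a_h-b_h)-(a_g-b_g)=\alpha_e+\beta_e.\tag{4}$$

Call $e$ *good* if $\alpha_e\ge0$ and $\beta_e\ge0$.

At a MAX gate, every wire has $\beta_e\ge0$. The *chosen* wire is the first one with $\alpha_e=0$, and it depends only on $\xi$. At a MIN gate, every wire has $\alpha_e\ge0$. The chosen wire is the first one with $\beta_e=0$, and it depends only on $\eta$. Chosen wires are always good.

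To *advance* from a gate means to move to a child gate as follows. At a branching gate, take the chosen wire. At a nonbranching gate, take its only wire to a gate. If the prescribed wire does not exist or leads to a leaf, one cannot advance. The holder of $\xi$ can carry out this rule alone except at branching MIN gates. The holder of $\eta$ can do so except at branching MAX gates.

A *plan* consists of gates $g_0,g_1,\dots,g_{L+1}$, where $g_0$ is the output and repetitions are allowed, a wire from $g_{L+1}$ to a leaf $\ell$, and values for $a_\ell$ and $b_\ell$. A pair *follows* the plan if:

- for odd $i$, advancing from $g_{i-1}$ reaches $g_i$ without departing from a branching MIN gate;
- for even $i$, it reaches $g_i$ without departing from a branching MAX gate;
- the final wire is the chosen wire at $g_{L+1}$, and $a_\ell,b_\ell$ have the stated values.

There are at most $4s^{L+2}$ plans, and the pairs following a given plan form a rectangle. The players find a plan by taking turns to advance as far as they can and announcing where they stop. Each turn after the first that makes progress begins a new run of branching gates, so $L+1$ turns reach a gate from which one cannot advance. The chosen wire at that gate leads to a leaf.

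If $a_\ell>b_\ell$, the leaf is a variable that separates the rectangle of the plan. Otherwise we close the path into a *cycle* by an artificial return wire from $\ell$ to $g_0$, with weight $a_\ell-\theta$. This wire is good, because

$$\alpha=a_{g_0}-\theta\ge0,\qquad \beta=(b_\ell-a_\ell)+(\theta-b_{g_0})\ge1.\tag{5}$$

Each section of the cycle between $g_{i-1}$ and $g_i$ is known to one player, and the node numbering determines the only section to which a node could belong. Given the plan, the statement that a specified node or wire lies on the cycle is therefore a condition on one instance alone. The next wire of the cycle can be announced with $O(\log s)$ bits.

Suppose the players find a wire of the cycle that is not good. It must leave a nonbranching gate $g$ earlier than $g_{L+1}$. The chosen wire at $g$ is a different wire, so it leads to a leaf. The players can announce this wire and the two leaf values, and replace the later gates of the plan by $g$. We call this *shortening* the plan.

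### 3.3. *The construction*

By (4), the quantities $\alpha_e+\beta_e$ sum to zero around the cycle. By (5), some wire is therefore not good. A simple scan does not suffice to find it, since a state cannot record that all the previous wires were good. Instead, the players check the sum at one scale at a time, modulo a small number. Scale-by-scale rounding is also the device used for a single perceptron in [7, 8].

**Theorem 1.** If $f$ is computed by a min–max classifier of size $s\ge2$ and alternation depth $L$, with arbitrary real weights, then $\operatorname{flat}(f)\le s^{L+O(1)}$.

*Proof.* We may assume that $f$ is nonconstant and that the output is a gate. The initial state is split according to the plan found by the players. There is one state for each plan $p$, and for plans with $a_\ell\le b_\ell$ there are two further kinds.

*Scale states.* A scale state specifies $p$, a wire $e$, a power of two $\lambda\ge1$, and one of the two quantities $\alpha_e,\beta_e$. It asserts that the pair follows $p$, that $e$ is a good wire of the cycle, and that the specified quantity is at least $\lambda$. By (5), the state of $p$ is contained in a scale state with $\lambda=1$. By Lemma 2, only $O(s\log s)$ values of $\lambda$ give nonempty states.

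Fix $p,e,\lambda$, and let $u$ be the tail of $e$. Put $M=34s^2$ and

$$\hat a_g=\lfloor 8s\,a_g/\lambda\rfloor,\qquad \hat b_g=\lfloor 8s\,b_g/\lambda\rfloor,\qquad \Delta_g=\hat a_g-\hat b_g .$$

For a wire $e'=(g,h)$, let $t_{e'}=\Delta_h-\Delta_g$. By (4), this integer differs from $8s(\alpha_{e'}+\beta_{e'})/\lambda$ by less than 2. Call $e'$ *small* if it is good and both $\alpha_{e'}$ and $\beta_{e'}$ are less than $2\lambda$. A small wire satisfies

$$-1\le t_{e'}\le 32s+1,\tag{6}$$

so $t_{e'}$ is determined by its residue modulo $M$. In the scale state we also have $t_e\ge8s-1$.

The players can *inspect* a wire $e'$ of the cycle with $O(\log s)$ bits, as follows.

- If it is not good, they shorten the plan and pass to the state of the new plan.
- If it is good but not small, they pass to a scale state for $p,e',2\lambda$.
- If it is small, they announce $\hat a$ and $\hat b$ modulo $M$ at both its ends, and so learn $t_{e'}$.

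*Walking states.* Let $k(g)\in\{1,\dots,s\}$ be congruent modulo $s$ to the number of $g$ minus the number of $u$. This quantity increases strictly as one walks around the cycle from the head of $e$ to $u$, and $k(u)=s$.

A walking state specifies $p,e,\lambda$, a node $g$, residues modulo $M$ for $\hat a_g,\hat b_g,\hat a_u,\hat b_u$, and an integer $D$. These data are required to satisfy

$$D\equiv\Delta_g-\Delta_u\pmod M,\qquad 8s-k(g)\le D\le33s\,k(g).\tag{7}$$

The state asserts that the pair follows $p$, that $e$ and $g$ lie on the cycle, and that the four residues are correct. It is a rectangle. It is empty when $g=u$, since (7) would then give $D\equiv0\pmod M$ and $7s\le D<M$.

*Transitions.* In a scale state, the players inspect $e$. If it is small, they enter the walking state at its head with $D=t_e$. In a walking state, they inspect the wire $e'$ of the cycle that leaves $g$. If it is small, they move to its head and replace $D$ by $D+t_{e'}$. In both cases (7) holds afterwards, by (6), the bound on $t_e$, and the increase of $k$.

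Every transition out of a scale or walking state shortens the plan, doubles $\lambda$, starts a walk, or increases $k$ within a walk. The states can therefore be ordered as Proposition 2 requires. There are $s^{O(1)}$ states for each plan, and each is split into $s^{O(1)}$ parts. The total is $s^{L+O(1)}$. □

Applied to (2), the theorem recovers the polynomial size bound of [8]. Applied to (3), it shows that comparing a shortest-path distance with a threshold has monotone circuits of polynomial size, whatever the positive real edge lengths.

## 4. A CLASSIFIER WHOSE WEIGHTS CANNOT BE REMOVED

Fix an integer $R\ge1$. Throughout this section, $n$ is sufficiently large in terms of $R$, and $1\le w\le n$. Constants in $O(\cdot)$ may depend on $R$. Put

$$\kappa=n^7,\qquad m=n^{R+7},\qquad [m]=\{1,\dots,m\},$$

and let $Q=2^N$ be the least power of two that is at least $n^{(R+8)w}$. Thus $N=O(n\log n)$.

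### 4.1. *The classifier*

Let $V$ be a set of *sites* arranged in layers $V_0,\dots,V_{w+1}$. The layer $V_0$ consists of a root $r$, and every other layer has $n^2$ sites. The *options* at a site are the sites of the next layer, if there is one, and $N$ *exits* numbered $0,\dots,N-1$.

Each site has $m$ copies. There is an *edge* $(u,j,v,j')$ for every site $u$, every site $v$ in the next layer, and all $j,j'\in[m]$. There is also an edge $(u,j,i)$ for every exit $i$. We say that these edges leave $(u,j)$ and belong to the options $v$ and $i$, respectively.

An edge $e$ has input bits $\xi_{e,*},\xi_{e,0},\dots,\xi_{e,N}$. If $\xi_{e,*}=0$, the edge is absent and has payoff $W_e=-\infty$. Otherwise it is present and has payoff

$$W_e=1-Q+\sum_{k=0}^{N}2^k\xi_{e,k}.$$

Each integer in $(-Q,Q]$ has exactly one such encoding. Define

$$H(u,j)=\bigwedge_i W_{u,j,i}\ \wedge\ \bigwedge_v\bigvee_{j'}\big(W_{u,j,v,j'}+H(v,j')\big),$$

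where the second minimum is omitted in the last layer. Our classifier is

$$f_{n,w}=P\Big(\bigvee_jH(r,j)\ge1\Big).$$

It decides whether the maximizing player can secure a positive total in a layered game whose payoffs are given in binary.

**Lemma 3.** The function $f_{n,w}$ is computed by a min–max classifier of size at most $n^{2R+21}$, resolution at most $n^{(R+10)w}$, and alternation depth at most $2w+5$.

*Proof.* First present the input bits 0 and 1 as $-\infty$ and $+\infty$. To add $W_e$ to a signal $h$, put $h_0=h+1-Q$ and

$$h_{k+1}=h_k\vee\big((h_k+2^k)\wedge\xi_{e,k}\big),\qquad 0\le k\le N,$$

and output $h_{N+1}\wedge\xi_{e,*}$. For an exit, take $h=0$.

There are $O(n^5m^2)$ edges, each costing $O(N)$, which gives the size bound. The only branching MIN gates are those computing $H(u,j)$. A path meets at most $w+2$ of them, which gives the bound on alternation.

The absolute values of the weights on any path sum to at most $3Q(w+2)$. Put $B=3Q(w+2)+1$. By Lemma 1, we may replace the inputs $\pm\infty$ by $\pm B$. Now rescale all signals by $t\mapsto(t+B)/(2B)$. The inputs become 0 and 1. The constant 0 becomes $1/2$, which we obtain by adding a weight to a constant leaf. The resulting network has resolution $2B\le n^{(R+10)w}$. □

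### 4.2. *Positive and negative instances*

A *potential* is a vector in $\{0,\dots,Q-1\}^V$ that is 0 at the root.

A *row* is a pair $(x,a)$, where $x\in[m]^V$ selects one copy of each site and $a$ is a potential. It defines an input $\xi(x,a)$ as follows.

- Each edge $(u,x_u,v,x_v)$ is present, with payoff $a_u-a_v$.
- Each edge $(u,x_u,i)$ is present, with payoff $2^i(\lfloor a_u/2^i\rfloor+1)$, which lies in $(a_u,Q]$.
- All bits of all other edges are 0.

Backward induction on the layers gives $H(u,x_u)\ge a_u+1$. Hence $\xi(x,a)$ is a positive instance.

Let $\Sigma_u$ consist of the options at $u$ and, if $u\ne r$, an extra symbol $\bot$. A *column* is a pair $(y,b)$, where $y_{u,j}\in\Sigma_u$ for all $u,j$, and $b$ is a potential. It defines an input $\eta(y,b)$ as follows.

- If $y_{u,j}$ is an exit $i$, the edge $(u,j,i)$ is present, with payoff $2^i\lfloor b_u/2^i\rfloor$.
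- If $y_{u,j}$ is a site $v$, the edge $(u,j,v,j')$ has all bits 0 when $y_{v,j'}=\bot$. Otherwise it is present, with payoff $b_u-b_v$.
- All bits of all other edges are 1.

Backward induction gives $H(u,j)\le b_u$ whenever $y_{u,j}\ne\bot$. Hence $\eta(y,b)$ is a negative instance.

We shall use the bounds $|V|\le2n^3$ and $|\Sigma_u|\le\Lambda:=2n^2$.

A *partial assignment* $\sigma$ on $I\subseteq V$ gives a symbol $\sigma_u\in\Sigma_u$ to each $u\in I$. Draw an *arrow* $u\to v$ when $\sigma_u$ is the site $v$. Let $U(\sigma)$ consist of the root, the sites of $I$ not assigned $\bot$, and the heads of all arrows. Call $\sigma$ *legal* if no arrow points to a site assigned $\bot$.

A pair of potentials $(a,b)$ *fits* $\sigma$ if:

- (F1) $a_u\le b_u$ for every $u\in U(\sigma)$;
- (F2) $a_u-b_u=a_v-b_v$ for every arrow $u\to v$;
- (F3) $\lfloor a_u/2^i\rfloor+1=\lfloor b_u/2^i\rfloor$ whenever $\sigma_u$ is the exit $i$.

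These conditions involve only the coordinates in $U(\sigma)$, and they are inherited by restrictions of $\sigma$. The equation in (F3) implies $a_u<b_u$. Conversely, if $a_u<b_u$, that equation holds when $i$ is the highest bit position at which $a_u$ and $b_u$ differ.

**Lemma 4.** Let $z_u=y_{u,x_u}$ for all $u\in V$, and suppose that $(a,b)$ fits $z$. Then any variable that is 1 in $\xi(x,a)$ and 0 in $\eta(y,b)$ belongs to an edge $(u,x_u,v,x_v)$ with $z_u=v$ and $z_v=\bot$.

*Proof.* The edge is present in $\xi(x,a)$, so it leaves some $(u,x_u)$. It must belong to the option $z_u$, since otherwise all its bits are 1 in $\eta(y,b)$. If it were present in $\eta(y,b)$, then (F2) or (F3) would give it the same payoff, and hence the same bits, in both inputs. It is therefore absent in $\eta(y,b)$, which is the stated case. □

### 4.3. *Records and cleaning*

Suppose, for a contradiction, that $f_{n,w}$ has a circuit of two-input AND and OR gates with at most $S=n^{Rw}$ nodes, counting leaves. We first discard atypical rows and columns. All densities below refer to uniform distributions.

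A nonempty family $\mathcal F\subseteq[m]^V$ is *spread with core* $(I,j)$, where $j\in[m]^I$, if two conditions hold. All its members agree with $j$ on $I$. Moreover, for every nonempty $J\subseteq V\setminus I$, no assignment to $J$ is shared by more than a fraction $\kappa^{-|J|}$ of its members.

A *record* is a tuple $\pi=(g,I,j,\sigma)$, where $g$ is a node of the circuit, $|I|\le w$, $j\in[m]^I$, and $\sigma$ is a partial assignment on $I$. Counting gives

$$\sum_\pi1\le S(1+|V|m\Lambda)^w\le n^{(2R+13)w},\qquad
\sum_\pi m^{-|I|}\le S(1+|V|\Lambda)^w\le n^{(R+6)w}.\tag{8}$$

Set

$$\tau=n^{-(2R+14)w},\qquad \rho=\tfrac14\, n^{-(R+6)w}.$$

Given sets of surviving rows and columns, define

$$\begin{aligned}
X(g,a)&=\{x:(x,a)\text{ survives and }g(\xi(x,a))=1\},\\
Y(\pi,b)&=\{y:(y,b)\text{ survives},\ g(\eta(y,b))=0,\ y_{u,j_u}=\sigma_u\text{ for all }u\in I\},\\
A_\pi&=\{a:X(g,a)\text{ contains a spread family with core }(I,j)\},\\
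B_\pi&=\{b:Y(\pi,b)\neq\emptyset\},\\
A^*_\pi&=\{a\in A_\pi:(a,b)\text{ fits }\sigma\text{ for some }b\in B_\pi\}.
\end{aligned}$$

A *section* of $A_\pi$ or $B_\pi$ is obtained by fixing the coordinates in $U(\sigma)$. Its density is measured in the remaining coordinates.

**Lemma 5.** One can keep more than half of the rows and more than half of the columns so that the following hold.

- (C1) For every $x\in X(g,a)$ there is a set $I$, with $|I|\le w$, such that $X(g,a)$ contains a spread family with core $(I,x_I)$.
- (C2) Every nonempty $Y(\pi,b)$ has density at least $\tau$.
- (C3) Every nonempty section of $A_\pi$ or $B_\pi$ has density at least $\tau$.
- (C4) Every nonempty $A^*_\pi$ has density at least $\rho$.

*Proof.* Begin with all rows and columns. While a condition fails, make the corresponding deletion:

1. For (C1), delete the offending row $(x,a)$.
2. For (C2), delete the columns $(y,b)$ with $y\in Y(\pi,b)$.
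3. For (C3), delete all rows, or all columns, whose potential lies in the offending section of $A_\pi$, or of $B_\pi$, respectively.
4. For (C4), delete the rows $(x,a)$ with $a\in A_\pi^*$ and $x_I=j$.

Each step deletes something, so the process ends. All the sets defined above can only shrink. Rules 2–4 empty the offending set, so each set is treated at most once. By (8), rule 2 removes density at most $1/n$ in total, rule 3 removes at most $1/n$ on each side, and rule 4 removes at most $\rho\sum_\pi m^{-|I|}\le1/4$.

For rule 1, fix $g$ and $a$, and let $Z$ be the set of all $x$ deleted by this rule on their account. Then $Z$ contains no spread family with a core of size at most $w$. Indeed, just before the first member of such a family was deleted, the whole family lay in $X(g,a)$, so that member satisfied (C1).

If $Z$ is nonempty, choose a maximal set $I$ for which some assignment $j$ is shared by at least a fraction $\kappa^{-|I|}$ of $Z$. By maximality, the members with this assignment form a spread family. Hence $|I|>w$. Since $\kappa^{-|I|}|Z|\le m^{|V|-|I|}$, the density of $Z$ is at most $(\kappa/m)^{w+1}$. Summing over $g$ and averaging over $a$, rule 1 removes density at most $S(\kappa/m)^{w+1}=n^{-R}$.

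The total loss on either side is less than $1/2$. □

From now on the surviving sets are those given by Lemma 5.

### 4.4. *Descent through the circuit*

Call a record $\pi=(g,I,j,\sigma)$ *live* if $\sigma$ is legal and $A_\pi^*\ne\emptyset$. We shall show that every live record leads to a live record at a child of $g$.

Fix a live record and write $U=U(\sigma)$. The sites of $U\setminus I$ are its *open ends*. By legality, following arrows from any site of $U$ leads either to an open end or to a site assigned an exit.

For a fitting pair, the difference $a_u-b_u$ is zero at the root, and by (F2) it stays zero along arrows. The chain from the root therefore cannot end at an exit. It ends at an open end $u^*$, and

$$a_{u^*}=b_{u^*}\quad\text{for every fitting pair}.\tag{9}$$

This chain has at most $w$ arrows, so $u^*\in V_t$ for some $t\le w$.

Let $C$ be the set of sites of $U$ whose chains end at open ends other than $u^*$. Then $|C|\le2w$. No arrow enters or leaves $C$, and $C$ contains neither the root nor a site assigned an exit.

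**Lemma 6.** There are $a\in A_\pi$ and $b\in B_\pi$ such that $(a,b)$ fits $\sigma$ and $a_u<b_u$ for every $u\in C$.

*Proof.* We may assume $C\neq\emptyset$. By (C4), the projection of $A_\pi^*$ to the box $\{0,\dots,Q-1\}^{U\setminus\{r\}}$ has density at least $\rho$.

Call two points of this box equivalent if they differ by an integer multiple of the indicator vector $\mathbf 1_C$. Every class contains a point with a zero coordinate in $C$. The number of classes, divided by the size of the box, is therefore at most $|C|/Q\le2n/Q<\rho$.

Consequently there are $a,a'\in A^*_\pi$ and an integer $k\ge1$ with $a_U=a'_U-k\mathbf 1_C$. Choose $b\in B_\pi$ such that $(a',b)$ fits $\sigma$. Replacing $a'$ by $a$ preserves (F2) and (F3), by the properties of $C$. It also preserves (F1) and makes it strict on $C$. □

This exchange is where the argument uses the fact that $g$ is Boolean. The instances on which a Boolean gate is 1 can be paired freely with those on which it is 0. The condition $g(\xi)>g(\eta)$ for a real gate allows no such exchange.

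**Lemma 7.** If $\pi=(g,I,j,\sigma)$ is live, then $g$ is a gate and some child of $g$ has a live record.

*Proof.* We extend the chain from the root to a new site, close the other chains by exits, and realize the resulting assignment by a surviving row and column.

*Step 1: sites to avoid.* For every $a\in A_\pi$, fix a spread family $\mathcal F(a)\subseteq X(g,a)$ with core $(I,j)$. For $x\in\mathcal F(a)$, define a set $J(x,a)$ of at most $2w$ sites as follows.

- If $g$ is a gate, then for each child $h$ with $x\in X(h,a)$ fix a set $I(h,x,a)$ supplied by (C1). Let $J(x,a)$ be the union of these sets.
- If $g$ is a variable, let $J(x,a)$ consist of the one or two sites named in its edge.
- If $g$ is a constant, let $J(x,a)$ be empty.

Let $T(a)$ be the set of sites of $V_{t+1}$ that belong to $J(x,a)$ for more than half of the $x\in\mathcal F(a)$. Then $|T(a)|\le4w$, so there are at most $(n^2+1)^{4w}\le n^{9w}$ possibilities for $T(a)$.

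*Step 2: a new site.* Take the pair supplied by Lemma 6, and let $A'$ and $B'$ be the sections of $A_\pi$ and $B_\pi$ containing its two members. Every pair in $A'\times B'$ satisfies the conclusion of Lemma 6. By (C3), both sections have density at least $\tau$. Choose $A''\subseteq A'$, of density at least $\tau n^{-9w}$, on which $T(a)$ is a fixed set $T$.

A subset of density $\mu$ in a product of sets of size $Q$ has at most $\log_2(1/\mu)$ coordinates on which it takes $Q/2$ or fewer values. For $A''$ and $B'$ together there are $O(w\log n)$ such coordinates. Also $|I\cup U\cup T|=O(w)$.

Since $|V_{t+1}|=n^2$, there is a site $v\in V_{t+1}\setminus(I\cup U\cup T)$ at which both $A''$ and $B'$ take more than $Q/2$ values. We can therefore fix $a\in A''$ and $b\in B'$ with $a_v=b_v$.

Extend $\sigma$ to an assignment $z$ on all of $V$ as follows.

- Put $z_{u^*}=v$.
- At every other open end $u$ we have $a_u<b_u$. Assign it an exit satisfying (F3).
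- Assign $\bot$ to every site outside $I\cup U$, including $v$.

By (9) and $a_v=b_v$, the pair $(a,b)$ fits $z$. The only arrow of $z$ that points to a site assigned $\bot$ is $u^*\to v$.

*Step 3: realizing the assignment.* Let $\mathcal F'=\{x\in\mathcal F(a):v\notin J(x,a)\}$. Since $v\notin T(a)$, this is at least half of $\mathcal F(a)$. We claim that there are $x\in\mathcal F'$ and $y\in Y(\pi,b)$ with

$$y_{u,x_u}=z_u\quad\text{for all }u\in V.\tag{10}$$

On $I$, this holds for every such $x$ and $y$.

We use Janson's inequality [20, Theorem 2.14] in the following form. Select the elements of a finite set independently, and let each event $E_x$ say that all elements of a given nonempty subset are selected. Put $\nu=\sum_x\Pr(E_x)$. Let $\bar\Delta$ be the sum of $\Pr(E_x\cap E_{x'})$ over ordered pairs whose subsets intersect, including $x=x'$. Then the probability that no $E_x$ occurs is at most $\exp(-\nu^2/(2\bar\Delta))$.

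Choose $y$ uniformly from all possibilities. For $u\notin I$ and $k\in[m]$, select $(u,k)$ if $y_{u,k}=z_u$. These selections are independent, and each has probability at least $1/\Lambda$. For $x\in\mathcal F'$, let $E_x$ say that $(u,x_u)$ is selected for every $u\notin I$.

All the events $E_x$ have the same probability $p$. If $x$ and $x'$ agree outside $I$ exactly on $J$, then $\Pr(E_x\cap E_{x'})\le p^2\Lambda^{|J|}$. For given $x$ and nonempty $J$, spreadness allows at most $2|\mathcal F'|\kappa^{-|J|}$ such $x'$. Hence

$$\frac{\bar\Delta}{\nu^2}\le2\Big((1+\Lambda/\kappa)^{|V|}-1\Big)\le\frac{4|V|\Lambda}{\kappa}\le\frac{16}{n^2}.$$

The probability that no $E_x$ occurs is thus at most $e^{-n^2/32}<\tau$. By (C2), $Y(\pi,b)$ has density at least $\tau$. This proves the claim.

*Step 4: moving to a child.* Fix $x,y$ satisfying (10). The node $g$ is 1 on $\xi(x,a)$ and 0 on $\eta(y,b)$, so it is not a constant. If it were a variable, Lemma 4 would force its edge to name $v$, contrary to $v\notin J(x,a)$.

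Thus $g$ is an AND or OR gate, and some child $h$ is also 1 on $\xi(x,a)$ and 0 on $\eta(y,b)$. Put

$$I'=I(h,x,a),\qquad \pi'=(h,I',x_{I'},z_{I'}).$$

The assignment $z_{I'}$ is legal because $v\notin I'$. We have $a\in A_{\pi'}$ by the choice of $I'$. We have $b\in B_{\pi'}$ because (10) gives $y\in Y(\pi',b)$. Finally, $(a,b)$ fits $z$, so it fits $z_{I'}$. Hence $\pi'$ is live. □

**Theorem 2.** For every $R\ge1$, all sufficiently large $n$, and all $1\le w\le n$,

$$\operatorname{flat}(f_{n,w})>n^{Rw}.$$

*Proof.* Otherwise there is a circuit as in Section 4.3. Let $g$ be its output. More than half of the rows survive, so some $X(g,a)$ has density above $1/2$. Since $m\ge2\kappa$, this set is spread with empty core. Some column also survives, and every pair of potentials fits the empty assignment. The record at $g$ with $I=\emptyset$ is therefore live. Lemma 7 now produces an infinite descending path in a finite acyclic circuit, which is impossible. □

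### 4.5. *Optimality of the two methods*

**Theorem 3.** For every $\varepsilon\in(0,1)$ there is $\gamma>0$ with the following property. For all sufficiently large $s$, all $L\ge0$, and all $1\le G\le2^{s^\gamma}$, there is an explicit min–max classifier $f$ of size at most $s$, resolution at most $G$ and alternation depth at most $L$ such that

$$\operatorname{flat}(f)\ge s^{-2}\min\{G,\ s^{L/4}\}^{1-\varepsilon}.$$

*Proof.* Choose $R$ with $R/(R+11)\ge1-\varepsilon$. Put $\gamma=1/(2R+22)$ and $n=\lfloor s^{1/(2R+21)}\rfloor$. For large $s$ we have $s^\gamma\le n$ and $n^R\le\sqrt s$. Let

$$w=\Big\lfloor\min\Big\{\frac{L-5}{2},\ \frac{\log_nG}{R+10}\Big\}\Big\rfloor .$$

Then $w\le n$, and

$$n^{Rw}\ge n^{-7R/2}\min\{n^{RL/2},\ G^{R/(R+10)}\}\ge s^{-2}\min\{s^{L/4},\ G\}^{1-\varepsilon}.$$

If $w\ge1$, take $f=f_{n,w}$ and apply Lemma 3 and Theorem 2. If $w\le0$, the required bound is at most 1, and a single variable will do. □

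## 5. APPLICATION TO CIRCUITS, QUANTIZATION AND LEARNING

### 5.1. *Monotone real circuits*

The first consequence answers the question left open in [13].

**Corollary 1.** There is a family of monotone Boolean functions of $d$ variables, computable in polynomial time, that has monotone real circuits of polynomial size but requires monotone Boolean circuits of size $2^{d^{\Omega(1)}}$.

*Proof.* Take $R=1$ and $w=n$. The recursion for $H$ can be evaluated in polynomial time. The network of Lemma 3 has size at most $n^{23}$, so $d\le n^{23}$. Its gates and its final threshold decompose into nondecreasing real gates with at most two inputs. Theorem 2 gives $\operatorname{flat}(f_{n,n})>n^n$. □

### 5.2. *Quantization of the weights*

One might hope to compensate for shorter weights by redesigning and moderately enlarging a network. In general this is impossible, even if only a small fraction of the bits is given up.

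**Corollary 2.** For every $\varepsilon\in(0,1/2)$ and infinitely many $G$, there is a classifier of resolution $G$ and size $(\log G)^{O(1)}$ such that every equivalent min–max classifier of resolution at most $G^{1-2\varepsilon}$ has size $\Omega(G^\varepsilon)$.

*Proof.* Take $w=n$, and choose $R$ with $R/(R+10)\ge1-\varepsilon$. The resolution $G$ in Lemma 3 lies between $n^n$ and $n^{(R+10)n}$. Hence the size is polynomial in $\log G$, and $\operatorname{flat}(f_{n,n})\ge G^{1-\varepsilon}$. Apply Proposition 1 to the equivalent classifier. □

### 5.3. *Learning with perceptron networks*

Yang and Maragos [1] observed that their two-layer classifiers are special three-layer perceptrons. In the monotone case those perceptrons have nonnegative weights. For deep weighted classifiers, no small network of this kind need even do appreciably better than guessing.

A *positive perceptron network* is a feed-forward network, of any depth, of binary threshold units with nonnegative real weights. Its size is the number of nodes plus wires.

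**Corollary 3.** Let $R=1$. There is $c>0$ such that, for all large $n$, there is a distribution on inputs under which every positive perceptron network of size at most $n^{cn}$ disagrees with $f_{n,n}$ with probability at least $\frac12-n^{-cn}$.

*Proof.* We use the standard minimax argument (see [7]). If no such distribution exists, there is a distribution on these networks that is correct on each input with probability at least $\frac12+n^{-cn}$. Let $d\le n^{23}$ be the number of variables. By Hoeffding's inequality and a union bound, the majority vote of some $O(dn^{2cn})$ of these networks is correct on all $2^d$ inputs.

This vote is a positive perceptron network of size $n^{3cn+O(1)}$. Replace each unit by a monotone circuit, using (2) and Theorem 1. We obtain $\operatorname{flat}(f_{n,n})\le n^{O(cn+1)}$, which contradicts Theorem 2 for small $c$. □

Consequently, no distribution-free learner for deep weighted min–max classifiers can use positive perceptron networks of polynomial size as its hypotheses, whatever its running time and sample size. The same proof applies when the units are weighted min–max classifiers of any fixed alternation depth.

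## 6. CONCLUSION

The correspondence between monotone min–max classifiers and Boolean circuits survives additive weights, at polynomial cost, when the weights have logarithmically many bits or when the alternation depth is bounded. If both restrictions are relaxed, the worst-case cost is superpolynomial, and it can be exponential in a power of the size. Threshold decomposition has the optimal exponent in the resolution. The construction of Section 3 has the optimal dependence on alternation, up to a constant factor in the exponent.

Two quantitative questions remain. The coefficient of $L$ in the exponent lies between $1/4$ and 1, and we have not determined it. We have also made no attempt to optimize the power of $s$ in the exponential lower bound, and we do not know whether removing the weights can cost $2^{\Omega(s)}$.
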